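\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\QA}{Q_{\mathsf{AD}}}
\newcommand{\QD}{Q_{\mathsf{DC}}}
\newcommand{\Ut}{\mathsf{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{Game of Coding With an Unknown Adversary:\\ Learning the Best of All Codes and Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of coding, a data collector (DC) commits to a decoder, and a rational adversary trades its chance of acceptance against the error it causes. When the adversary's utility is unknown, existing algorithms learn a single threshold. They need a myopic adversary and a known Lipschitz-type bound on how the DC's payoff varies with the threshold.

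We show that the DC can learn over \emph{any} family of codes and decoders, from accept/reject bits alone, in a number of rounds that does not depend on the family. Against a myopic adversary with an arbitrary continuous increasing utility, $\tilde O(\epsilon^{-5})$ rounds suffice to come within $\epsilon$ of the $\epsilon$-robust Stackelberg value, which tends to the exact value as $\epsilon\to0$. We prove that the exponent $5$ is optimal. The same algorithm approaches the exact value in polynomially many rounds against an adversary that discounts the future and tries to mislead it, for all but a small fraction of the linear perturbations of any Lipschitz utility. The algorithm learns from the outcomes that the adversary declines, so that a test of one decoder rules out others that are never tried.
\end{abstract}

\section{Introduction}

Classical codes correct adversarial errors only when honest nodes outnumber adversarial ones. Open decentralized systems cannot promise such a majority. They do, however, pay for accepted reports, so an adversary loses something whenever the decoder refuses to produce an output.

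The \emph{game of coding} of Akbari Nodehi, Cadambe and Maddah-Ali~\cite{goc} builds on this incentive. In its basic form, a data collector (DC) receives two reports $\by_1,\by_2$ of a value $\bu$. One is $\bu+\bn_h$, where the honest noise $\bn_h$ has a symmetric density on $[-\Delta,\Delta]$. The other is $\bu+\bn_a$, where the adversary picks the law of $\bn_a$. The DC commits to a threshold $\eta\ge2$ and accepts when $|\by_1-\by_2|\le\eta\Delta$. Both players want a high probability of acceptance, and they have opposite interests in the mean squared error (MSE). The equilibrium has also been found for many nodes~\cite{sybil} and for vectors~\cite{vector}. The game in~\cite{goc} is posed over all acceptance regions, and general codes are named there as future work.

To compute an equilibrium, the DC needs the adversary's utility, which it rarely has. Akbari Nodehi, Moradi and Maddah-Ali~\cite{unknown} showed how to do without it. Every best response lies on a curve that is independent of both utilities, so the acceptance rate reveals the otherwise unobservable MSE. They use this to evaluate a grid of thresholds, and in~\cite{regret} to obtain sublinear regret with a zooming algorithm. Both works concern a single parameter $\eta$ and a myopic adversary. Both also assume that the DC's payoff is (piecewise) Lipschitz in $\eta$, with known constants or in a known metric. This is an assumption about the very adversary that is unknown. Moreover, for richer families, a grid may need exponentially many points (Remark~\ref{rem:grid}).

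General results on Stackelberg learning do not fill this gap. Some need a strongly concave follower~\cite{roth} or a regular response function~\cite{sessa}. Without such structure, exponentially many samples can be necessary, both in finite games~\cite{peng} and in contract design~\cite{zhu}. Since decoders form an infinite-dimensional set, one might expect the full game of coding to be unlearnable.

In this paper, we show that it is learnable at a polynomial cost that is the same for every family of codes and decoders. Theorem~\ref{thm:robust} gives the upper bound, with no Lipschitz assumption on the adversary or on its responses. Theorem~\ref{thm:exact} treats the exact equilibrium value and forward-looking adversaries. Theorem~\ref{thm:lower} shows that the bound of Theorem~\ref{thm:robust} is tight up to logarithmic factors.

The main idea is to use the whole invariant curve, and not only the point on it that the adversary selects. By selecting that point, the adversary shows that it likes it at least as much as every other point of the curve. This is a statement about pairs (MSE, acceptance probability), so it remains true under every other code and decoder. We arrange the tests so that $O(\epsilon^{-3})$ such comparisons settle the entire family.

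We borrow several ideas. Inferring preferences from choices is the method of revealed preference~\cite{varian}. Our robust value is an ordinal version of that of Gan et al.~\cite{gan}. Delaying feedback to discourage manipulation comes from~\cite{amin,haghtalab}. Perturbing the utility follows smoothed analysis~\cite{spielman}, used for Stackelberg learning in~\cite{local}. Linear perturbations are a known way to isolate an optimum~\cite{beier} and to make a contract robust~\cite{zhu}.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:prelim} recalls the invariant curve. Section~\ref{sec:main} states the results, which are proved in Section~\ref{sec:proofs}.

\textbf{Notation}: A pair \emph{dominates} another if it is at least as large in both coordinates. We write $\langle x\rangle\triangleq\min\{1,\max\{0,x\}\}$. Lipschitz constants refer to the $\ell_1$ norm, and $\tilde O$ hides logarithmic factors.

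\section{Problem Formulation}\label{sec:model}

A \emph{scheme} $\pi$ is everything that the DC commits to for one round: the number of nodes, the code, the acceptance rule and the estimator. Any of these may be randomized. The DC chooses from an arbitrary nonempty family $\Pi$ of schemes.

The adversary sees $\pi$ and chooses a noise distribution, with point masses allowed. This determines an \emph{outcome} $(m,\alpha)$, where $\alpha$ is the probability of acceptance and $m$ is the MSE given acceptance. We take $m\in[0,1]$, after an increasing change of scale such as $m\mapsto m/(m+\Delta^2)$ if necessary. Let $\cO_\pi\subseteq[0,1]^2$ be the closure of the set of outcomes with $\alpha>0$. We assume that it is nonempty and regard all its points as available, so that maxima exist. As in~\cite{unknown}, the DC knows the statistical model, and hence knows $\cO_\pi$. Our upper bounds use nothing else about $\pi$. Thus $m$ may equally be the minimum MSE, as in~\cite{unknown}, or any other distortion.

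The DC's utility $\QD:[0,1]^2\to\mathbb R$ is non-increasing in $m$, non-decreasing in $\alpha$, and Lipschitz. We scale it to be $1$-Lipschitz. The adversary's utility $\QA:[0,1]^2\to\mathbb R$ is continuous, strictly increasing in both arguments, and unknown to the DC. A \emph{best response} to $\pi$ maximizes $\QA$ over $\cO_\pi$. Fix a best response $(m(\pi),\alpha(\pi))$ that is worst for the DC, and let
\begin{align}
\Ut(\pi)\triangleq\QD(m(\pi),\alpha(\pi)),\qquad \Ut^*\triangleq\sup_{\pi\in\Pi}\Ut(\pi).
\end{align}

In round $t$, the DC commits to $\pi_t\in\Pi$ and the adversary picks $(m_t,\alpha_t)\in\cO_{\pi_t}$. The learning algorithm sees one bit, which indicates acceptance and equals $1$ with conditional probability $\alpha_t$. We consider two kinds of adversary.
\begin{enumerate}
\item \textbf{Myopic}: As in~\cite{unknown,regret}, it always answers $\pi$ with $(m(\pi),\alpha(\pi))$.
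\item \textbf{$\gamma$-discounting}, for $0\le\gamma<1$: It knows the DC's algorithm and follows any policy that maximizes $\mathbb E\sum_{t\ge1}\gamma^{t-1}\QA(m_t,\alpha_t)$.
\end{enumerate}
After the learning phase, the DC keeps one scheme $\hat\pi\in\Pi$ forever. Its goal is to make $\Ut(\hat\pi)$ large after few rounds.

\section{Preliminaries}\label{sec:prelim}

Let $\cI_\pi\triangleq[0,\max\{\alpha:(m,\alpha)\in\cO_\pi\}]$. Following~\cite{goc}, define the \emph{invariant curve}
\begin{align}
c_\pi(\alpha)\triangleq\max\{m:(m,\alpha')\in\cO_\pi,\ \alpha'\ge\alpha\},\qquad\alpha\in\cI_\pi.
\end{align}
It is non-increasing and does not involve either utility. Every outcome $(m,\alpha)$ is dominated by $(c_\pi(\alpha),\alpha)$, and every point $(c_\pi(\alpha),\alpha)$ is dominated by an outcome. Since $\QA$ is strictly increasing, it follows that
\begin{align}
m(\pi)&=c_\pi(\alpha(\pi)),\label{eq:curve}\\
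\QA(m(\pi),\alpha(\pi))&=\max_{\alpha\in\cI_\pi}\QA(c_\pi(\alpha),\alpha).\label{eq:reveal}
\end{align}
The algorithms of~\cite{unknown,regret} rest on \eqref{eq:curve}. Ours also uses \eqref{eq:reveal}.

We will need the Azuma--Hoeffding inequality~\cite{hoeffding}. If bits $\mathbf a_1,\dots,\mathbf a_k$ have conditional means $\alpha_1,\dots,\alpha_k$ given the past, then for $x>0$,
\begin{align}\label{eq:azuma}
\Pr\Big(\Big|\frac1k\sum_{t=1}^k(\mathbf a_t-\alpha_t)\Big|>x\Big)\le2e^{-2kx^2}.
\end{align}

\section{Main Results}\label{sec:main}

A scheme may owe its value to an arbitrarily slight preference of the adversary. The following definition sets the resolution at which we learn.

\begin{definition}\label{def:robust}
A number $\alpha\in\cI_\pi$ is an \emph{$\epsilon$-best response} to $\pi$ if
\[
\QA\big(\langle c_\pi(\alpha)+\epsilon\rangle,\langle\alpha+\epsilon\rangle\big)\ge\QA\big(\langle m'-\epsilon\rangle,\langle\alpha'-\epsilon\rangle\big)\quad\text{for all }(m',\alpha')\in\cO_\pi.
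\]
Let $\Ut_\epsilon(\pi)$ be the infimum of $\QD(c_\pi(\alpha),\alpha)$ over all such $\alpha$. The \emph{$\epsilon$-robust value} is $\Ut^*_\epsilon\triangleq\sup_{\pi\in\Pi}\Ut_\epsilon(\pi)$.
\end{definition}

Thus $\Ut^*_\epsilon$ is what a DC that \emph{knows} $\QA$ can secure if the adversary may misjudge each coordinate of each outcome by $\epsilon$.

Algorithm~\ref{alg} works on a grid of step $1/K$. The \emph{profile} of $\pi$ is the sequence $q_\pi(0),\dots,q_\pi(K)$, where $q_\pi(p)\triangleq\lfloor Kc_\pi(p/K)\rfloor$ if $p/K\in\cI_\pi$, and $q_\pi(p)\triangleq-1$ otherwise. Let $\Pi_K\subseteq\Pi$ contain one scheme for each profile that occurs. Profiles are non-increasing, so
\begin{align}\label{eq:profiles}
|\Pi_K|\le\binom{2K+2}{K+1}\le4^{K+1}.
\end{align}

For each target outcome $(j/K,i/K)$, the algorithm looks for a scheme that offers the target and offers no point of lower acceptance probability that is already known to lure the adversary away. Such points are stored in the ceilings $b(p)$. Each test either meets the target or lowers a ceiling. As $j$ decreases, the target becomes less attractive to the adversary, so the ceilings can be kept.

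\begin{algorithm}[ht]
\caption{Learning the Best Scheme by Revealed Preference}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} an integer $K\ge3$, $\delta\in(0,1)$, the curves $c_\pi$, and $\QD$
\State Set $k=\lceil2K^2\ln(2(K+1)^3/\delta)\rceil$.
\For{$i=0,1,\dots,K$}
 \State Set $b(p)=K+1$ for all $0\le p<i$.
 \For{$j=K,K-1,\dots,0$}
  \While{some $\pi\in\Pi_K$ has $q_\pi(i)=j$ and $q_\pi(p)<b(p)$ for all $p<i$}\label{line:search}
   \State \emph{Test} $\pi$: commit to it for $2k$ rounds, and let $\hat\alpha$ be the acceptance rate in the first $k$.
   \State Set $p=\min\{i,\max\{0,\lfloor K\hat\alpha\rfloor-1\}\}$, and record the pair $(\pi,p)$.
   \State If $p=i$, leave the while loop. Otherwise set $b(p)=q_\pi(p)$.
  \EndWhile
 \EndFor
\EndFor
\State \textbf{Output:} the scheme $\hat\pi$ of a recorded pair $(\pi,p)$ that maximizes $\QD(c_\pi(p/K),p/K)$.
\end{algorithmic}
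\end{algorithm}

\begin{theorem}\label{thm:robust}
Let $\epsilon=3/K$. For every family $\Pi$, Algorithm~\ref{alg} makes at most $(K+1)^3$ tests and runs for $O(\epsilon^{-5}\log\frac{3}{\epsilon\delta})$ rounds. Against every myopic adversary,
\[
\Pr\big(\Ut^*_\epsilon-\Ut(\hat\pi)>\epsilon\big)\le\delta.
\]
Moreover, $\Ut^*_\epsilon$ increases to $\Ut^*$ as $\epsilon\downarrow0$.
\end{theorem}

Hence the DC approaches the complete-information value against every myopic adversary. The speed at which $\Ut^*_\epsilon$ converges depends on the adversary. The next theorem shows that it is polynomial for most adversaries, and that myopia is then unnecessary. Let $Q_0$ be any $1$-Lipschitz function that is non-decreasing in both arguments, let $\sigma\in(0,1]$, and consider
\begin{align}\label{eq:smooth}
\QA^\theta(m,\alpha)\triangleq Q_0(m,\alpha)+\sigma\big(\theta\alpha+(1-\theta)m\big),\qquad\theta\in(0,1).
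\end{align}
The parameter $\theta$ slightly shifts the weight that the adversary puts on reward against damage. Every utility whose slopes in both arguments lie in $[\sigma,1]$ is the midpoint of such a segment.

\begin{theorem}\label{thm:exact}
Let $\lambda,\delta\in(0,1)$ and
\[
K\ge\max\Big\{\frac{1200}{\sigma\delta\lambda^2},\ \frac1{1-\gamma}\Big\}.
\]
For every $\Pi$ and $Q_0$, and for all $\theta$ outside a set of Lebesgue measure at most $\delta$, Algorithm~\ref{alg} satisfies
\[
\Pr\big(\Ut^*-\Ut(\hat\pi)>\lambda\big)\le\delta
\]
against every $\gamma$-discounting adversary with utility $\QA^\theta$.
\end{theorem}

This is the guarantee sought in~\cite{unknown}, now over all schemes. For the smallest such $K$, the number of rounds is polynomial in $1/\lambda$, $1/\delta$, $1/\sigma$ and $1/(1-\gamma)$. For the regret criterion of~\cite{regret}, the DC needs no information about the adversary at all.

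\begin{corollary}\label{cor}
Given a horizon $T$, run Algorithm~\ref{alg} with $K=\lceil T^{2/11}\rceil$ and $\delta=1/T$. For every $\Pi$, $Q_0$, $\sigma$ and $\gamma$, and almost every $\theta$,
\[
\mathbb E\sum_{t=1}^T\big(\Ut^*-\Ut(\pi_t)\big)=O(T^{10/11}\log T)\quad\text{as }T\to\infty,
\]
with a constant that depends on the instance.
\end{corollary}

Finally, both exponents in Theorem~\ref{thm:robust} are optimal, already for random thresholds in the two-node game.

\begin{theorem}\label{thm:lower}
Let $\QD(m,\alpha)=\alpha$. For every sufficiently small $\epsilon$, there are $\Delta>0$ and a finite family $\Pi$ of two-node schemes with the following properties. Each scheme accepts when $|\by_1-\by_2|\le\boldsymbol\eta\Delta$ for a random $\boldsymbol\eta\ge2$, and outputs $(\by_1+\by_2)/2$. If an algorithm achieves $\Pr(\Ut^*_\epsilon-\Ut(\hat\pi)>1/10)\le1/2$ against every myopic adversary, then in the worst case:
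\begin{enumerate}
\item it uses $\Omega(\epsilon^{-5}/\log^{10}(1/\epsilon))$ rounds, if it sees only the acceptance bits;
\item it tries $\Omega(\epsilon^{-3}/\log^{6}(1/\epsilon))$ distinct schemes, even if it also sees the reports, $\boldsymbol\eta$ and $\bu$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:grid}
Since $\Ut^*\ge\Ut^*_\epsilon$ for every $\epsilon$, no number of rounds depending only on $\lambda$ and $\delta$ suffices for the exact value over all families and adversaries. So Theorem~\ref{thm:exact} needs some hypothesis on the adversary. The construction also yields a family of $2^{\Omega(1/\sqrt\epsilon)}$ schemes, each of which is the only scheme within $1/10$ of $\Ut^*_\epsilon$ for some adversary. A list of candidates fixed in advance would have to contain them all.
\end{remark}

\begin{remark}
Our bounds count rounds of interaction. The search in line~\ref{line:search} uses only known curves, but we do not claim that it is computationally efficient for every family. Particular families may also need fewer rounds. For a single threshold, under their Lipschitz hypotheses, the algorithms of~\cite{unknown,regret} remain the ones to use.
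\end{remark}

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:robust}}

\begin{lemma}\label{lem:count}
Whatever it observes, Algorithm~\ref{alg} makes at least one and at most $(K+1)^3$ tests.
\end{lemma}
\begin{proof}
Every scheme has $q_\pi(0)\in\{0,\dots,K\}$, so a test is made for $i=0$. Now fix $i$. At most $K+1$ tests end with $p=i$, one for each $j$. Any other test has $0\le j=q_\pi(i)\le q_\pi(p)<b(p)$, so it lowers $b(p)$ to a nonnegative integer. There are at most $K$ ceilings, and each drops at most $K+1$ times. Thus each $i$ accounts for at most $(K+1)^2$ tests.
\end{proof}

Call a test of $\pi$ \emph{accurate} if $|\hat\alpha-\alpha(\pi)|\le1/K$.

\begin{lemma}\label{lem:correct}
If all tests are accurate, then $\Ut(\hat\pi)\ge\Ut^*_\epsilon-1/K$, where $\epsilon=3/K$.
\end{lemma}
\begin{proof}
By the definition of $p$, an accurate test satisfies
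\begin{align}\label{eq:bracket}
\alpha(\pi)\ge p/K,\qquad\text{and}\qquad\alpha(\pi)\le p/K+\epsilon\ \text{ if }p<i.
\end{align}
The first inequality and \eqref{eq:curve} give $\Ut(\pi)\ge\QD(c_\pi(p/K),p/K)$. By the choice of $\hat\pi$,
\begin{align}\label{eq:score}
\Ut(\hat\pi)\ge\QD(c_\pi(p/K),p/K)\quad\text{for every recorded pair }(\pi,p).
\end{align}

Fix any $\pi^*\in\Pi$, with curve $c^*$ and profile $q^*$. We claim that some recorded pair $(\pi,p)$ satisfies
\begin{align}\label{eq:claim}
q_\pi(p)\le q^*(p),\quad\text{and } p/K\text{ is an $\epsilon$-best response to }\pi^*.
\end{align}
The claim gives $c_\pi(p/K)\le c^*(p/K)+1/K$. By \eqref{eq:score}, it then gives $\Ut(\hat\pi)\ge\Ut_\epsilon(\pi^*)-1/K$, which proves the lemma.

To prove the claim, let $i$ maximize $\QA(q^*(i)/K,i/K)$ over the indices with $i/K\in\cI_{\pi^*}$, and put $j=q^*(i)$. For $(m',\alpha')\in\cO_{\pi^*}$, the index $i'=\lfloor K\alpha'\rfloor$ has $q^*(i')\ge\lfloor Km'\rfloor$. Therefore
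\begin{align}\label{eq:target}
\QA(j/K,i/K)\ge\QA\big(\langle m'-\epsilon\rangle,\langle\alpha'-\epsilon\rangle\big)\quad\text{for all }(m',\alpha')\in\cO_{\pi^*}.
\end{align}
Consider how the while loop for this $(i,j)$ ends.

Suppose that it ends with a test that returns $p=i$. The tested scheme has $q_\pi(i)=j=q^*(i)$, and $i/K$ is an $\epsilon$-best response to $\pi^*$ by \eqref{eq:target}. So \eqref{eq:claim} holds.

Otherwise it ends because no scheme qualifies. The member of $\Pi_K$ with profile $q^*$ is then excluded, so $q^*(p)\ge b(p)$ for some $p<i$. In particular $b(p)\le K$. This ceiling was therefore set by a recorded pair $(\pi,p)$ with $q_\pi(p)=b(p)\le q^*(p)$. That test used the same $i$, and it had $q_\pi(i)\ge j$ because the levels are visited in decreasing order. We have
\begin{align*}
\QA\big(\langle c^*(p/K)+\epsilon\rangle,\langle p/K+\epsilon\rangle\big)
\overset{(a)}{\ge}\QA(m(\pi),\alpha(\pi))
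\overset{(b)}{\ge}\QA(c_\pi(i/K),i/K)
\overset{(c)}{\ge}\QA(j/K,i/K).
\end{align*}
Here (a) follows from \eqref{eq:bracket} and $m(\pi)\le c_\pi(p/K)\le c^*(p/K)+1/K$, (b) follows from \eqref{eq:reveal}, and (c) follows from $q_\pi(i)\ge j$. Together with \eqref{eq:target}, this proves \eqref{eq:claim}.
\end{proof}

We can now prove Theorem~\ref{thm:robust}. By Lemma~\ref{lem:count}, there are at most $2k(K+1)^3$ rounds. Apply \eqref{eq:azuma} with $x=1/(2K)$ to each test, conditionally on the past, and take a union bound. Against any adversary, with probability at least $1-\delta$, every test satisfies
\begin{align}\label{eq:conc}
\Big|\hat\alpha-\frac1k\sum_t\alpha_t\Big|\le\frac1{2K},
\end{align}
where $t$ runs over its first $k$ rounds. A myopic adversary has $\alpha_t=\alpha(\pi)$, so all tests are then accurate and Lemma~\ref{lem:correct} applies.

It remains to find the limit of $\Ut^*_\epsilon$. Fix $\pi$. The set of $\epsilon$-best responses contains $\alpha(\pi)$ and shrinks as $\epsilon$ decreases. So $\Ut_\epsilon(\pi)$ increases to a limit that is at most $\Ut(\pi)$. Take $\epsilon_\nu\downarrow0$ and $\epsilon_\nu$-best responses $\alpha_\nu$ such that $\QD(c_\pi(\alpha_\nu),\alpha_\nu)$ tends to this limit. There are outcomes $(c_\pi(\alpha_\nu),\alpha'_\nu)$ with $\alpha'_\nu\ge\alpha_\nu$. Along a subsequence, $(c_\pi(\alpha_\nu),\alpha_\nu,\alpha'_\nu)\to(m,\alpha,\alpha')$, with $(m,\alpha')\in\cO_\pi$ and $\alpha'\ge\alpha$. By continuity, $\QA(m,\alpha)\ge\max_{\cO_\pi}\QA$. Strict monotonicity forces $\alpha'=\alpha$, so $(m,\alpha)$ is a best response. The limit is thus $\QD(m,\alpha)\ge\Ut(\pi)$. Exchanging the suprema over $\pi$ and $\epsilon$ completes the proof.\hfill$\square$

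\subsection{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor}}

For the utility \eqref{eq:smooth}, write $\alpha_\theta(\pi)$, $W(\theta)$ and $W_\epsilon(\theta)$ for $\alpha(\pi)$, $\Ut^*$ and $\Ut^*_\epsilon$. This utility is $2$-Lipschitz, and its range has length at most $3$. For a scheme $\pi$ and $\alpha\in\cI_\pi$, let
\[
s_\pi(\alpha)\triangleq\alpha-c_\pi(\alpha)\in[-1,1],\qquad D_\pi(\alpha)\triangleq\QD(c_\pi(\alpha),\alpha).
\]
Since $c_\pi$ is non-increasing, for $\alpha\le\alpha'$ we have
\begin{align}\label{eq:s}
\alpha'-\alpha\le s_\pi(\alpha')-s_\pi(\alpha),\qquad0\le D_\pi(\alpha')-D_\pi(\alpha)\le s_\pi(\alpha')-s_\pi(\alpha).
\end{align}
Call $\alpha$ \emph{$\tau$-optimal for $(\pi,\theta)$} if $\QA^\theta(c_\pi(\alpha),\alpha)$ is within $\tau$ of its maximum over $\cI_\pi$.

\begin{lemma}\label{lem:compare}
Let $\theta'<\theta$. If $\alpha$ is $\tau$-optimal for $(\pi,\theta)$ and $\alpha'$ is $\tau'$-optimal for $(\pi,\theta')$, then
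\[
s_\pi(\alpha)\ge s_\pi(\alpha')-\frac{\tau+\tau'}{\sigma(\theta-\theta')}.
\]
Consequently, $s_\pi(\alpha_\theta(\pi))$ and $W(\theta)$ are non-decreasing in $\theta$, and for $0<\beta<\theta$,
\begin{align}\label{eq:shift}
W_\epsilon(\theta)\ge W(\theta-\beta)-\frac{8\epsilon}{\sigma\beta}.
\end{align}
\end{lemma}
\begin{proof}
On the curve, $\QA^\theta-\QA^{\theta'}=\sigma(\theta-\theta')s_\pi$. Compare $\alpha$ with $\alpha'$ under $\theta$, compare $\alpha'$ with $\alpha$ under $\theta'$, and add. This gives $\sigma(\theta-\theta')(s_\pi(\alpha)-s_\pi(\alpha'))\ge-\tau-\tau'$. The monotonicity statements follow from the case $\tau=\tau'=0$ and \eqref{eq:s}.

Since $\QA^\theta$ is $2$-Lipschitz, an $\epsilon$-best response $\alpha$ is $8\epsilon$-optimal. Take $\theta'=\theta-\beta$ and $\alpha'=\alpha_{\theta'}(\pi)$. Then \eqref{eq:s} gives $D_\pi(\alpha)\ge D_\pi(\alpha')-8\epsilon/(\sigma\beta)$. Taking the infimum over $\alpha$ and the supremum over $\pi$ yields \eqref{eq:shift}.
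\end{proof}

\begin{lemma}\label{lem:monotone}
Let $f$ be non-decreasing on $(0,1)$, with values in an interval of length $2$. Let $\beta\in(0,1/2)$ and $\kappa\in(0,1]$. For all $\theta$ outside a set of measure at most $6\beta/\kappa$, we have $\beta<\theta<1-\beta$ and $f(\theta+\beta)-f(\theta-\beta)\le\kappa$.
\end{lemma}
\begin{proof}
We have $\int_\beta^{1-\beta}(f(\theta+\beta)-f(\theta-\beta))\,d\theta=\int_{1-2\beta}^1f-\int_0^{2\beta}f\le4\beta$. By Markov's inequality, the exceptional set has measure at most $2\beta+4\beta/\kappa$.
\end{proof}

\begin{lemma}\label{lem:patient}
Let $K\ge\max\{1200,1/\sigma,1/(1-\gamma)\}$. There is a set $Z_K$ of measure at most $K^{-2}$, independent of $\delta$, such that the following holds for $\theta\notin Z_K$. Against a $\gamma$-discounting adversary, all tests are accurate with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
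Let $\tau=3Ke^{-10K}$. Since $k\ge10K^2$ and $\gamma\le e^{-1/K}$, we have $3\gamma^{k+1}/(1-\gamma)\le\tau$.

Suppose that, with positive probability, round $t$ is among the first $k$ rounds of a test and the adversary's utility in that round is more than $\tau$ below its maximum. On this event, let it switch to best responses from round $t$ on. It gains more than $\tau$ in round $t$. It loses nothing in rounds $t+1,\dots,t+k$, because the scheme stays the same there. Its later losses, discounted to round $t$, total at most $3\gamma^{k+1}/(1-\gamma)\le\tau$. This contradicts the optimality of its policy. As $m_t\le c_{\pi_t}(\alpha_t)$, every $\alpha_t$ that enters a test statistic is almost surely $\tau$-optimal for $(\pi_t,\theta)$.

Next, for each $\pi\in\Pi_K$, apply Lemma~\ref{lem:monotone} to $f_\pi(\theta)\triangleq s_\pi(\alpha_\theta(\pi))$ with $\beta=e^{-5K}$ and $\kappa=1/(4K)$. Let $Z_K$ be the union of the exceptional sets. By \eqref{eq:profiles}, its measure is at most $4^{K+1}\cdot24Ke^{-5K}\le K^{-2}$. If $\theta\notin Z_K$ and $\alpha$ is $\tau$-optimal for $(\pi,\theta)$, two applications of Lemma~\ref{lem:compare} give
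\[
f_\pi(\theta-\beta)-\frac\tau{\sigma\beta}\le s_\pi(\alpha)\le f_\pi(\theta+\beta)+\frac\tau{\sigma\beta}.
\]
Hence, by \eqref{eq:s},
\[
|\alpha-\alpha_\theta(\pi)|\le|s_\pi(\alpha)-f_\pi(\theta)|\le\frac1{4K}+3K^2e^{-5K}\le\frac1{2K}.
\]
This holds for all $\pi\in\Pi_K$ at once, so it does not matter which schemes the adversary leads the DC to test. Combining it with \eqref{eq:conc} proves the lemma.
\end{proof}

To prove Theorem~\ref{thm:exact}, apply Lemma~\ref{lem:monotone} to $W$ with $\beta=\delta\lambda/24$ and $\kappa=\lambda/2$. The exceptional set and $Z_K$ together have measure at most $\delta/2+K^{-2}\le\delta$. For any other $\theta$, with probability at least $1-\delta$,
\[
\Ut(\hat\pi)\overset{(a)}{\ge}W_{3/K}(\theta)-\frac1K\overset{(b)}{\ge}W(\theta)-\frac\lambda2-\frac{576}{K\sigma\delta\lambda}-\frac1K\overset{(c)}{\ge}W(\theta)-\lambda.
\]
Here (a) follows from Lemmas~\ref{lem:correct} and~\ref{lem:patient}, (b) from \eqref{eq:shift} and the choice of $\theta$, and (c) from the bound on $K$.\hfill$\square$

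For Corollary~\ref{cor}, the Borel--Cantelli lemma shows that almost every $\theta$ lies in only finitely many $Z_K$. Also, the monotone function $W$ is differentiable almost everywhere. For $\theta$ with both properties, \eqref{eq:shift} with $\beta=K^{-1/2}$ gives $W(\theta)-W_{3/K}(\theta)=O(K^{-1/2})$. Each round costs at most $2$. By Lemmas~\ref{lem:count}, \ref{lem:correct} and~\ref{lem:patient}, the regret is $O(K^5\log T+TK^{-1/2}+T\delta)=O(T^{10/11}\log T)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

We hide one good scheme in one of about $\epsilon^{-3}$ groups. Outside that group, the adversary gives nothing away. On the other schemes of the group, the acceptance probability changes by only about $\epsilon$, and there are too many of them to try one by one.

Fix positive integers $n,d$ with $2^{17}nd^2\epsilon\le1$, and put $h=1/n$. Throughout, $\Delta\le\epsilon/2$ is sufficiently small in terms of $n$, $d$ and $\epsilon$. We describe a pair $(m,\alpha)$ by the coordinates $(r,y)=(1/\alpha,25m)$, and write $m_P,\alpha_P,r_P,y_P$ for the coordinates of a point $P$.

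\emph{The schemes.} For $\ell,w,i\in\{0,\dots,n-1\}$ and $j\in\{0,\dots,2d-1\}$, let $t_{i,j}\triangleq(j+ih)/(8d)$. These are distinct numbers in $[0,1/4)$. In $(r,y)$ coordinates, define
\[
G_{\ell,i}\triangleq(2+ih,\ 10+5ih+\ell h),\qquad B_{\ell,w}(t)\triangleq\big(5+(w+t)h,\ 21+(\ell+w+t-t^2)h\big).
\]
The \emph{marked points} of \emph{level} $\ell$ are the \emph{good} points $G_{\ell,i}$ and the \emph{bad} points $B_{\ell,w}(t_{i,j})$. We call $w$ the \emph{window} of a bad point. Good points have $2\le r<3$ and lie on the line $y=5r+\ell h$. Bad points have $5\le r<6$ and lie $t^2h\le h/16$ below the line $y=r+16+\ell h$.

There is one scheme $\pi=(\ell,w,i,S)$ for each \emph{group} $(\ell,w,i)$ and each $d$-element set $S\subseteq\{0,\dots,2d-1\}$. Its \emph{vertices} are $(1,0)$, $G_{\ell,i}$, and $B_{\ell,w}(t_{i,j})$ for $j\in S$. Along these vertices, $m_v$ increases as $\alpha_v$ decreases from $1$. Let $\eta_v\triangleq2+2\sqrt{m_v}/\Delta$. The scheme draws $\boldsymbol\eta$ from the values $\eta_v$, independently of the reports, so that $\Pr(\boldsymbol\eta\ge\eta_v)=\alpha_v$.

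A \emph{cover} of $\pi$ is a line $y=\Lambda(r)$ with slope in $[0,6]$ that lies on or above all vertices of $\pi$.

\begin{lemma}\label{lem:outcomes}
Every vertex of $\pi$ is dominated by an outcome. Every outcome with $\alpha>0$ satisfies $25m\le\Lambda(1/\alpha)+200\Delta$ for each cover $\Lambda$.
\end{lemma}
\begin{proof}
For small $\Delta$, the constant noise $\bn_a=2\sqrt{m_v}$ is accepted exactly when $\boldsymbol\eta\ge\eta_v$. It gives $\alpha=\alpha_v$ and $m=\mathbb E(2\sqrt{m_v}+\bn_h)^2/4\ge m_v$.

For an arbitrary noise, let $\mathbf v$ be the vertex with the smallest $\eta_v$ such that $|\by_1-\by_2|\le\eta_v\Delta$, if there is one. Given acceptance, $\mathbf v=v$ has probability $\mu_v=\Pr(\mathbf v=v)\alpha_v/\alpha$. Hence $\sum_v\mu_vr_v\le1/\alpha$. When $\mathbf v=v$, the midpoint is within $\Delta+\eta_v\Delta/2=\sqrt{m_v}+2\Delta$ of $\bu$, so its squared error is at most $m_v+8\Delta$. Therefore
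\[
25m\le\sum_v\mu_vy_v+200\Delta\le\Lambda\Big(\sum_v\mu_vr_v\Big)+200\Delta\le\Lambda(1/\alpha)+200\Delta.\qedhere
\]
\end{proof}

Since $y_v<23$, we have $m\le1$ without rescaling. Also, for a constant noise, $(\alpha,\alpha m)$ is a continuous, compactly supported function of the constant. Its range has a compact convex hull, so every point of $\cO_\pi$ with $\alpha>0$ comes from an actual noise distribution.

Say that $(m,\alpha)$ \emph{reaches $P$ within $\xi$} if $m\ge m_P-\xi$ and $\alpha\ge\alpha_P-\xi$. The \emph{twins} of $\pi=(\ell,w,i,S)$ are the points $B_{\ell,w}(t_{i',j})$ with $i'\ne i$.

\begin{lemma}\label{lem:geometry}
Let $\pi=(\ell,w,i,S)$, and let $P$ be a marked point of level at least $\ell$.
\begin{enumerate}
\item If $P$ is neither a vertex nor a twin, no outcome of $\pi$ reaches $P$ within $3\epsilon$.
\item If $P$ is a twin, no outcome of $\pi$ reaches $P$ within $2\Delta$.
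\item If $P$ is a bad vertex, every outcome that reaches $P$ within $2\Delta$ has $|1/\alpha-r_P|\le500\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that an outcome reaches $P$ within $\xi\le1/12$. Since $\alpha_P>1/6$, we get $1/\alpha\le r_P+72\xi$. By Lemma~\ref{lem:outcomes}, every cover satisfies
\begin{align}\label{eq:gap}
y_P-\Lambda(r_P)\le457\xi+200\Delta.
\end{align}
Call the left side the \emph{gap}. In each case we exhibit a cover with a large gap.
\begin{itemize}
\item \emph{$P$ has a higher level.} The lines $y=5r+\ell h$ and $y=r+16+\ell h$ are covers. One of them has gap at least $15h/16$.
\item \emph{$P=G_{\ell,i'}$ with $i'\ne i$.} The lines of slopes $4$ and $6$ through $G_{\ell,i}$ are positive at $r=1$. For $r\ge5$ they are at least $4r+2+\ell h\ge r+16+\ell h$. So they are covers, and one of them has gap $|i-i'|h\ge h$.
\item \emph{$P$ has level $\ell$ and window $w'>w$.} The horizontal cover $y=21+(\ell+w+1/4)h$ has gap at least $3h/4$.
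\item \emph{$P$ has level $\ell$ and window $w'<w$.} The line of slope $2$ through $B_{\ell,w}(0)$ lies on or above the bad vertices. For $r\le3$ it is at least $2r+10+\ell h\ge5r+\ell h$, so it is a cover. Its gap is at least $3h/4-h/16$.
\item \emph{$P=B_{\ell,w}(t)$.} Let $x=\min_{j\in S}|t-t_{i,j}|$. The tangent to the parabola $B_{\ell,w}(\cdot)$ at $t$ has slope $1-2t\in[1/2,1]$, and passes $(t'-t)^2h$ above $B_{\ell,w}(t')$. Lower it by $x^2h$. It stays on or above the bad vertices, and for $r\le3$ it is at least $r+16+\ell h-1/8\ge5r+\ell h$. So it is a cover with gap $x^2h$. If $t=t_{i,j}$ with $j\notin S$, then $x\ge1/(8d)$. If $P$ is a twin, then $x>0$.
\end{itemize}
In part 1, the gap is at least $h/(64d^2)\ge2048\epsilon$, whereas \eqref{eq:gap} with $\xi=3\epsilon$ bounds it by $1471\epsilon$. In part 2, the gap is positive and independent of $\Delta$, whereas \eqref{eq:gap} bounds it by $1114\Delta$. Both are contradictions.

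In part 3, the tangent at $P$ is a cover $\Lambda$ of slope at least $1/2$. Lemma~\ref{lem:outcomes} gives $\Lambda(1/\alpha)\ge y_P-250\Delta$, so $1/\alpha\ge r_P-500\Delta$. We also have $1/\alpha\le r_P+144\Delta$.
\end{proof}

\emph{The adversaries.} A \emph{ranking} $R$ assigns distinct positive integers to the marked points, with larger integers at higher levels. Let $e_P=\epsilon$ for good points and $e_P=0$ for bad points. Put $z_P(m,\alpha)\triangleq\min\{m-m_P,\alpha-\alpha_P\}+e_P$ and
\begin{align}\label{eq:QR}
Q_R(m,\alpha)\triangleq\max_P\Big\{R(P)\big\langle2+z_P/\Delta\big\rangle+\big\langle1+z_P/\Delta\big\rangle\Big\}+\frac{m+\alpha}4.
\end{align}
This utility is continuous and strictly increasing. Its last term is at most $1/2$. Hence, for a positive integer $\rho$ and any $P$ that attains the maximum in \eqref{eq:QR},
\begin{align}\label{eq:rank}
Q_R(m,\alpha)\ge\rho+1\ \Longrightarrow\ R(P)\ge\rho\ \text{ and $(m,\alpha)$ reaches $P$ within $e_P+2\Delta$}.
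\end{align}

\begin{lemma}\label{lem:response}
Let $P^*$ be the highest-ranked marked vertex of $\pi$. The set of best responses to $\pi$ under $Q_R$ depends on $R$ only through $P^*$. If $P^*$ is bad, every best response has $|1/\alpha-r_{P^*}|\le500\Delta$.
\end{lemma}
\begin{proof}
Some outcome dominates $P^*$, so a best response has $Q_R\ge R(P^*)+1$. By \eqref{eq:rank} and Lemma~\ref{lem:geometry}, the maximum in \eqref{eq:QR} is then attained at a vertex of rank at least $R(P^*)$, that is, at $P^*$. The second statement now follows from part 3 of Lemma~\ref{lem:geometry}.

Let $\Phi\triangleq\langle1+z_{P^*}/\Delta\rangle+(m+\alpha)/4$. At a best response, $\langle1+z_{P^*}/\Delta\rangle\ge1/2$. This forces $\langle2+z_{P^*}/\Delta\rangle=1$, so $Q_R=R(P^*)+\Phi$ there. At a maximizer of $\Phi$ over $\cO_\pi$, we have $\Phi\ge1$, so again $\langle2+z_{P^*}/\Delta\rangle=1$ and $Q_R\ge R(P^*)+\Phi$. Thus the best responses are exactly the maximizers of $\Phi$.
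\end{proof}

We may therefore let the myopic adversary's noise distribution depend only on $(\pi,P^*)$. Fix a ranking $R_0$ that, within each level, puts all good points below all bad points. For $\pi=(\ell,w,i,S)$, obtain $R_\pi$ from $R_0$ by reordering level $\ell$ into four classes, from lowest to highest:
\begin{enumerate}
\item the good points other than $G_{\ell,i}$;
\item the bad vertices and the twins of $\pi$;
\item the point $G_{\ell,i}$;
\item all remaining bad points.
\end{enumerate}
Inside each class, keep the order of $R_0$.

\begin{lemma}\label{lem:needle}
Under $R_\pi$, the following hold.
\begin{enumerate}
\item Schemes outside the group of $\pi$ are answered exactly as under $R_0$.
\item For every scheme other than $\pi$, the acceptance probabilities under $R_0$ and $R_\pi$ lie in $[1/6,0.21]$ and differ by at most $h/40$.
\item The only scheme with $\Ut\ge\Ut^*_\epsilon-1/10$ is $\pi$.
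\end{enumerate}
\end{lemma}
\begin{proof}
Schemes of other levels keep their highest vertex. For a scheme of level $\ell$ in another group, the bad vertices all lie in one class, and that class is above its good vertex. So its highest vertex is also unchanged, and Lemma~\ref{lem:response} gives part 1.

A scheme $(\ell,w,i,S')$ with $S'\ne S$ has an index $j\in S'\setminus S$, and hence a vertex in class 4. So for every scheme other than $\pi$, the highest vertex is bad under both rankings. If its window is $w'$, then for small $\Delta$ both responses have $1/\alpha\in[5+w'h-h/8,\ 5+w'h+3h/8]$. This gives part 2.

Let $\alpha$ be an $\epsilon$-best response to $\pi$, and write $G=G_{\ell,i}$. Some outcome $(m',\alpha')$ dominates $G$, and $e_G=\epsilon$, so $Q_{R_\pi}(m'-\epsilon,\alpha'-\epsilon)\ge R_\pi(G)+1$. By Definition~\ref{def:robust} and \eqref{eq:rank}, $(c_\pi(\alpha),\alpha)$ reaches some $P$ with $R_\pi(P)\ge R_\pi(G)$ within $2\epsilon+2\Delta\le3\epsilon$. So does an outcome that dominates $(c_\pi(\alpha),\alpha)$. Twins and bad vertices rank below $G$, so Lemma~\ref{lem:geometry} forces $P=G$. Hence $\alpha\ge1/3-3\epsilon>0.33$, and $\Ut_\epsilon(\pi)\ge0.33$. All other schemes have $\Ut\le0.21$, so $\Ut^*_\epsilon=\Ut_\epsilon(\pi)\le\Ut(\pi)$, and part 3 follows.
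\end{proof}

Taking $n=1$ and $d=\lfloor(2^{17}\epsilon)^{-1/2}\rfloor$ gives the family in Remark~\ref{rem:grid}. For Theorem~\ref{thm:lower}, take $d=\lceil2\log_2(1/\epsilon)\rceil$ and $n=\lfloor2^{-17}/(d^2\epsilon)\rfloor$. There are $n^3$ groups, each with $\binom{2d}d\ge2^d\ge n^2$ schemes. Draw $\pi$ uniformly from $\Pi$ and let the adversary use $R_\pi$. By Lemma~\ref{lem:needle}, the algorithm succeeds only if it outputs $\pi$.

For part 2, suppose that it tries at most $J$ distinct schemes. Until it tries a member of the group of $\pi$, all its observations have the same law as under $R_0$. Under $R_0$, it tries or outputs members of at most $J+1$ groups. Its average success probability is thus at most $(J+1)/n^3$, which forces $J\ge n^3/2-1$.

For part 1, suppose that it runs for at most $T$ rounds. Let $\mathbb P_0$ be the law of its run under $R_0$. Let $\mathbb P_\pi$ be the law when $\pi$ is answered as under $R_0$ and all other schemes as under $R_\pi$. Let $\mathcal E_\pi$ be the event that it tries or outputs $\pi$. The answer to $\pi$ has no effect before $\pi$ is first tried, so the success probability under $R_\pi$ is at most $\mathbb P_\pi(\mathcal E_\pi)$.

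The Kullback--Leibler divergence between Bernoulli laws with means $a,a'$ is at most $(a-a')^2/(a'(1-a'))$. By Lemma~\ref{lem:needle} and the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pi)$ is at most $h^2/200$ times the expected number of rounds spent in the group of $\pi$ under $\mathbb P_0$. Its average over $\pi$ is thus at most $T/(200n^5)$. Therefore
\[
\frac1{|\Pi|}\sum_\pi\mathbb P_\pi(\mathcal E_\pi)\overset{(a)}{\le}\frac1{|\Pi|}\sum_\pi\mathbb P_0(\mathcal E_\pi)+\sqrt{\frac T{400n^5}}\overset{(b)}{\le}\frac{T+1}{n^5}+\sqrt{\frac T{400n^5}}.
\]
Here (a) follows from Pinsker's and Jensen's inequalities, and (b) holds because at most $T+1$ of the events $\mathcal E_\pi$ occur in any run. If $T+1\le n^5/4$, the right side is below $1/2$. Hence $T>n^5/4-1$. Since $n=\Theta(\epsilon^{-1}/\log^2(1/\epsilon))$, both bounds follow.\hfill$\square$

\end{document}
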